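# Learning equilibrium with many players

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning equilibrium is a profile of learning algorithms from which no player gains by deviating, whichever game is being played. The known general construction explores the entire game, and so takes time exponential in the number of players. We prove that, with perfect monitoring and a correlation device, the class of all games with $n$ players and $k$ actions has a learning equilibrium in which deviations gain at most $\varepsilon$ after $\exp(\mathrm{poly}(k,\log n,1/\varepsilon))$ iterations. This is quasi-polynomial in $n$, with no assumption on the payoffs. We also show that such speed is incompatible with reaching Nash or correlated equilibrium payoffs, that no bound polynomial in all the parameters is possible, and that private correlation is necessary.

*Keywords:* Learning equilibrium; Ex-post equilibrium; Multi-agent learning; Repeated games; Many players; Query complexity

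## 1. Introduction

Learning algorithms for a large system of self-interested agents face two demands. They should work without trying every joint action, since the number of joint actions is exponential in the number of agents. They should also be algorithms that the agents are willing to run.

Each demand has been met separately. No-regret algorithms approach correlated equilibrium in time polynomial in the number of players [10,15], but a player may profit by replacing his algorithm with another. Brafman and Tennenholtz [8] introduced *efficient learning equilibrium* (ELE), where the algorithms must be best responses to one another in every game. Their players visit all joint actions, play a Nash equilibrium, and punish deviators. With $n$ players and $k$ actions, exploration alone takes $k^n$ iterations. They single out this growth as the main drawback of their approach for many players [8, Section 8.3].

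It is natural to try learning a correlated equilibrium quickly and protecting it by threats. The difficulty is that the threats must be learned too. The punishers cannot search their joint action space exhaustively. They need clues about where to look, and the deviator controls the clues: by never playing some of his actions, he prevents every experiment that involves them. A punishment that the players would have discovered together may be impossible to find once its target stops cooperating.

We show that the two demands can nevertheless be met together. Our results are as follows.

1. *Existence.* With perfect monitoring and a correlation device, the class of all games has a learning equilibrium with convergence time $\exp((k\log n/\varepsilon)^{O(1)})$. For fixed $k$ and $\varepsilon$ this is $n^{\mathrm{polylog}\,n}$. Deviations cease to pay while only an exponentially small fraction of the game has been seen.
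2. *Limits.*
   - (a) The value guaranteed to each player is his probabilistic maximin value. Guaranteeing a Nash payoff, as in [8], or even his worst coarse correlated equilibrium payoff, takes exponential time.
   - (b) No learning equilibrium converges in time polynomial in $n$ and $k$, even for constant $\varepsilon$. The exponent in the upper bound cannot be polylogarithmic in both $k$ and $1/\varepsilon$.
   - (c) Without private correlation, time $2^{n^{\Omega(1)}}$ is needed, even for two actions and constant $\varepsilon$.

The existence theorem is the main contribution. Its proof constructs a course of play together with punishments that can be found *whichever actions the deviator withholds*.

Sections 2 and 3 give the model. Section 4 presents the equilibrium, with the construction of the punishments deferred to Appendix A. Sections 5–7 prove the lower bounds, and Section 8 discusses earlier work and what remains open.

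## 2. Basic notions

There are $n\ge2$ players, each with the same set $A$ of $k\ge2$ actions. A *game* is a function $u:A^n\to[0,1]^n$, where $u_j(a)$ is the payoff of player $j$ at the joint action $a$. We write $(b,y)$ for the joint action in which a designated player plays $b$ and the others play $y\in A^{n-1}$. Payoffs extend to mixed actions by expectation. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

The *probabilistic maximin value* of player $j$ is $\max_x\min_y u_j(x,y)$, where $x$ ranges over his mixed actions. A distribution over joint actions is a *coarse correlated equilibrium* if no player gains in expectation by replacing his coordinate with a fixed action. Nash and correlated equilibria are special cases.

A *query algorithm* has access to $u$ only by choosing a joint action $a$ and receiving the vector $u(a)$.

## 3. Convergence time: definition

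An initially unknown game $u$ is played repeatedly. Monitoring is *perfect*: after each iteration, all players see the joint action $a$ and the vector $u(a)$. Before play, a *correlation device* gives each player a private signal. The joint distribution of the signals does not depend on $u$. A *policy* maps a player's signal and the history to a mixed action.

For a policy profile $\sigma$, let $U_j(u,\sigma,t)$ be the expected average payoff of player $j$ over the first $t$ iterations. We call $\sigma$ *$(\varepsilon,t)$-stable* if

$$U_j(u,\sigma'_j,\sigma_{-j},t)\le U_j(u,\sigma,t)+\varepsilon$$

for every game $u$, player $j$ and policy $\sigma'_j$. The deviation may depend on $u$, so in effect the deviator knows the game.

We call $\sigma$ a *learning equilibrium with convergence time $T(\cdot)$* if it is $(\varepsilon,t)$-stable for all $\varepsilon\in(0,1)$ and all $t\ge T(\varepsilon)$. Such a profile is an exact equilibrium of every repeated game under the lower limit of expected average payoffs, which is the notion of learning equilibrium in [8].

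In [8], the value that the players should reach is a parameter of the definition. Here it is the probabilistic maximin value. An $(\varepsilon,t)$-stable profile gives each player at least this value minus $\varepsilon$, since he could deviate to his maximin action. Section 5 explains this choice.

## 4. Quasi-polynomial learning equilibrium: existence

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,k\ge 2$, there exist a correlation device and a learning equilibrium for the class of all $n$-player, $k$-action games with convergence time*

$$T(\varepsilon)=\exp\big((k\log n/\varepsilon)^C\big).$$

We first work at a fixed accuracy $\delta\in(0,1)$. Call a quantity *moderate* if it is at most $\exp((k\log n/\delta)^{O(1)})$.

Let $Z$ be the set of mixed actions whose probabilities are multiples of $1/\lceil k/\delta\rceil$, and let $K=|Z|\le(\lceil k/\delta\rceil+1)^k$. The set $Z$ contains the pure actions. By rounding, every mixed action $x$ has an approximation $z\in Z$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ and $\|x-z\|_1\le\delta$.

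The core of the proof is the following statement about query algorithms.

**Claim 1.** *There are a moderate integer $Q$ and randomized query algorithms* Path *and* Search$(j,z)$, *one for each player $j$ and each $z\in Z$, with these properties.*

1. *Each makes at most $Q$ queries.* Path *outputs a nonempty list of at most $Q$ joint actions.*
2. Search$(j,z)$ *queries only joint actions with $a_j\in\operatorname{supp}z$. It outputs some $y(j,z)\in A^{n-1}$, having queried $(b,y(j,z))$ for every $b\in\operatorname{supp}z$.*
3. *Let $\bar v_j$ be the average of $u_j$ over the list output by* Path. *For every game, with probability at least $1-\delta$,*

$$u_j(z,y(j,z))\le\bar v_j+4\delta\qquad\text{for all }j\text{ and }z. \tag{1}$$

The proof is in Appendix A. The idea is as follows.

Call a player dissatisfied if he receives less than the punishers can hold him to. We commit such a player to a mixed action, chosen by a no-regret rule, and let the others learn with this commitment in place. Whatever they learn under a commitment to $z$ can also be learned against a deviator who uses only $\operatorname{supp}z$.

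The punishers must also reproduce the commitments of the *other* players, and these were learned from experiments that the deviator may block. However, if only $m$ players are committed, their commitments contain little more than $m$ bits of information. We arrange that only a small fraction of $m$ players can each hide more than $\beta$ of these bits, where $\beta$ is polynomial in $k$, $\log n$ and $1/\delta$. Against anyone else, $2^{O(\beta)}$ attempts recover what is missing. One level of the construction thus halves the total dissatisfaction, and logarithmically many levels make it negligible.

Given Claim 1, the players act as follows.

**The equilibrium algorithm (accuracy $\delta$):**

The device draws independent random strings $\omega_0,\omega_1,\dots,\omega_n$. Everyone receives $\omega_0$, and everyone except $j$ receives $\omega_j$. The string $\omega_0$ fixes the coins of all the algorithms in Claim 1.

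The players run Path, making each query by playing it. They then cycle through its list. At the first departure from this sequence, the others punish the deviator $j$ for the rest of the run. If several players depart at once, $j$ is the one of least index. Each iteration of the punishment has three steps.

*Replay:* Run every Search$(j,z)$ on the payoffs observed so far. Each search either finishes or waits for an unobserved joint action. Call $b\in A$ *pending* if some search waits for a joint action in which $j$ plays $b$, and select one such joint action $(b,y_b)$. Let $S$ be the set of actions that are not pending.

*Compute:* Put $\hat u(b,y)=u_j(b,y)$ if this entry has been observed, and $\hat u(b,y)=1$ otherwise. Among distributions $q$ over the outputs of finished searches, select one minimizing $\max_{b\in S}\hat u(b,q)$. If $S$ is empty, $q$ is arbitrary. All selections follow a fixed common rule.

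*Act:* Use fresh randomness from $\omega_j$. With probability $1-\delta$, play a joint action drawn from $q$. With probability $\delta$, draw $b\in A$ uniformly, and play $y_b$ if $b$ is pending and a fixed joint action otherwise.

**Lemma 1.** *In every game and for every $t$, a deviation from this algorithm increases the deviator's expected total payoff over $t$ iterations by at most $7\delta t+B$, where $B=2Q+1+kKQ/\delta$.*

**Proof.** Strings $\omega_0$ for which (1) fails contribute at most $\delta t$. Fix a string for which it holds. The prescribed play is then deterministic. Over any $t'$ consecutive iterations it gives $j$ at least $t'\bar v_j-2Q$, the loss coming from exploration and one incomplete cycle. The deviator gains nothing before his first departure, and at most 1 in that iteration.

Consider a punishment iteration with $S\ne\emptyset$. Every search with $\operatorname{supp}z\subseteq S$ has finished, since it could only be waiting for an action in $S$. For a mixed action $x$ on $S$ and its approximation $z$,

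$$\hat u(x,y(j,z))\le \hat u(z,y(j,z))+\delta=u_j(z,y(j,z))+\delta\le\bar v_j+5\delta .$$

By the minimax theorem, $\hat u(b,q)\le\bar v_j+5\delta$ for all $b\in S$. We have $u_j\le\hat u$, and the deviator does not know $\omega_j$. Hence any action in $S$ gives him an expected payoff of at most $\bar v_j+6\delta$.

If he plays a pending action, then with probability at least $\delta/k$ a waiting search receives its answer. This can happen at most $KQ$ times. So the expected number of iterations in which he plays a pending action is at most $kKQ/\delta$. Adding these contributions proves the lemma. □

**Proof of Theorem 1.** Divide time into epochs $\ell=1,2,\dots$. In epoch $\ell$, run the algorithm from scratch with $\delta=2^{-\ell}/7$ and fresh strings, ignoring all earlier events. For a suitable constant $C'$, its additive term is at most $B_\ell=\lceil\exp((2^\ell k\log n)^{C'})\rceil$. Give epoch $\ell$ length $2^\ell B_{\ell+1}$.

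Lemma 1 applies to each epoch, because a deviator could simulate the earlier epochs with his own coins. Let $t_\ell$ be the number of the first $t$ iterations that lie in epoch $\ell$. If epoch $\ell+1$ has begun, then $B_{\ell+1}=2^{-\ell}t_\ell$. With $\ell_0=\lceil\log(4/\varepsilon)\rceil$, the total gain is therefore at most

$$B_1+2\sum_\ell2^{-\ell}t_\ell\le 2\ell_0B_{\ell_0}+\varepsilon t/2 .$$

This is at most $\varepsilon t$ once $t\ge4\ell_0B_{\ell_0}/\varepsilon$, a bound of the stated form. □

## 5. Equilibrium payoffs as the desired value

The ELE of [8] reaches the payoffs of a Nash equilibrium of the one-shot game. Exponential time is unavoidable for that target. It remains so for targets that obedient players could learn quickly.

**Theorem 2.** *Let $k=2$ and $n\ge3$, and allow any correlation device. Suppose that $\sigma$ is $(1/12,t)$-stable. Suppose also that, for every $u$ and $j$, the value $U_j(u,\sigma,t)$ is at least the lowest coarse correlated equilibrium payoff of $j$ minus $1/12$. Then $t\ge2^{n-4}$.*

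**Proof.** Let $A=\{0,1\}$ and choose $s=(s_3,\dots,s_n)$ uniformly. Put

$$u_1(a)=\tfrac13a_1+\tfrac23\,\mathbf 1[(a_3,\dots,a_n)\ne s],\qquad u_2(a)=1-u_1(a).$$

A player $i\ge3$ receives 0 if $a_1=1$ and $a_i\ne s_i$, and 1 otherwise.

In a coarse correlated equilibrium, player 1 always plays his strictly dominant action 1. Each $i\ge3$ therefore always plays $s_i$, and player 2 receives $2/3$. So $\sigma$ gives player 1 at most $5/12$, and no deviation gives him more than $1/2$.

Let player 1 always play 0. Until players $3,\dots,n$ hit $s$, the observed payoffs do not depend on $s$. They hit it within $t$ iterations with probability at most $t2^{-(n-2)}$. Hence $\frac23(1-t2^{-(n-2)})\le\frac12$, which gives the bound. □

## 6. Polynomial convergence

We now drop every requirement except stability. Polynomial convergence is still impossible.

**Theorem 3.** *Allow any correlation device, and let $\sigma$ be $(\varepsilon,t)$-stable.*

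(a) *If $k$ is even, $n=k^2+1$ and $\varepsilon=1/(40k)$, then $t\ge2^{\Omega(k)}$.*

(b) *If $\log k$ is a multiple of 8, $n=5\log^2k+1$ and $\varepsilon=1/40$, then $t\ge k^{\Omega(\log k)}$.*

**Proof.** Call player 1 the leader and the others followers. Each follower is assigned at most $\log k$ secret bits, which are parameters of the game. His action encodes a guess for each of them. For every action $b$ of the leader we fix a set $C_b$ of $L$ bit positions, no two assigned to the same follower. We require that any $m$ of these sets cover at most a quarter of any other one.

For (a), assign one bit to each follower, take the sets disjoint, and put $L=k$ and $m=k/2$.

For (b), let $r=\log k$. Assign $r$ bits to each follower, and put $L=5r^2$ and $m=r/8$. Form each $C_b$ by choosing one bit of each follower at random. Two sets share $5r$ positions in expectation. By the Chernoff bound, they share more than $10r$ with probability at most $e^{-5r/3}<k^{-2}$. So we can fix sets whose pairwise intersections all have size at most $10r$, and $10rm=L/4$.

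In both cases $\varepsilon=L/(40(n-1))\le1/40$.

Choose the secret bits uniformly, and independently choose a uniform set $S\subseteq A$ of size $m$. Let $X(a)$ be the set of $b$ such that at most $L/8$ guesses in $C_b$ are wrong. A follower receives 0 if he guesses a bit of $C_{a_1}$ wrongly, and 1 otherwise. Call $a$ a *jackpot* if $X(a)\subseteq S$ and $|X(a)|\ge m/2$. The leader receives 1 if $a_1\notin X(a)$ or $a$ is a jackpot, and 0 otherwise. We average payoffs over this random game.

*Prescribed play.* A follower can secure 1 by guessing correctly, so he receives 0 with expected frequency at most $\varepsilon$. Whenever $a_1\notin X(a)$, more than $L/8$ followers receive 0. This event thus has expected frequency at most $8(n-1)\varepsilon/L=1/5$.

Until the first jackpot, play agrees with play in the game without the jackpot reward, which does not depend on $S$. A fixed set of size at least $m/2$ lies in $S$ with probability at most $(m/k)^{m/2}$. The leader therefore receives at most $1/5+t(m/k)^{m/2}$.

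*A deviation.* Let the leader draw his action uniformly from $S$ in every iteration. Consider the auxiliary game in which $X(a)$ is replaced by $X(a)\cap S$. There he receives at least $1/2$ in expectation: either this set has size at least $m/2$, or his action misses it with probability greater than $1/2$.

Play in the auxiliary game is independent of the bits outside $\bigcup_{b\in S}C_b$. For $b\notin S$, at least $3L/4$ bits of $C_b$ are of this kind. By Hoeffding's inequality, in any given iteration $b\in X(a)$ with probability at most $e^{-L/8}$. The two games give the same payoffs until such an event occurs. So the deviation yields at least $1/2-tke^{-L/8}$ in the true game.

Stability now implies $t\big(ke^{-L/8}+(m/k)^{m/2}\big)\ge1/4$. Substituting the parameters gives (a) and (b). □

## 7. Play without private correlation

The secret strings $\omega_1,\dots,\omega_n$ cannot be removed from Theorem 1. To show this, we adapt the idea of Borgs et al. [6] that an equilibrium of a repeated game can encode a Nash equilibrium of another game.

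We use a theorem of Rubinstein [20, Corollary 1.9]; see also [4, Theorem 2.2]. There is a constant $\alpha\in(0,1)$ with the following property. Consider a randomized query algorithm that, for every $m$-player game with two actions, outputs with probability at least $2/3$ a profile of independent mixed actions in which all but an $\alpha$ fraction of the players are within $\alpha$ of a best response. Any such algorithm needs $2^{\Omega(m)}$ queries.

**Theorem 4.** *Let $k=2$, and suppose that all players receive the same signal. There is a constant $\varepsilon>0$ such that, for infinitely many $n$, every $(\varepsilon,t)$-stable profile has $t\ge2^{\Omega(n^{1/3})}$.*

**Proof.** Let $g$ be an $m$-player game with actions $\{0,1\}$. For $x\in[0,1]^m$ define the regrets

$$r_i(b,x)=\max_{b'}g_i(b',x_{-i})-g_i(b,x_{-i}),\qquad r(x)=\frac1m\sum_i\Big(\max_{b'}g_i(b',x_{-i})-g_i(x)\Big).$$

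They are 2-Lipschitz in $x$ for the $\ell_1$ norm. A point with $r(x)\le\alpha^2$ solves Rubinstein's problem.

Put $\varepsilon=\alpha^2/220$, $s=\lceil m^2/\varepsilon^2\rceil$ and $n=ms$. Divide $n$ players into $m$ groups of size $s$, and let $\bar a\in[0,1]^m$ be the vector of group averages of $a$. For $j$ in group $i$, let

$$u_j^*(a)=\tfrac12\big(1+r(\bar a)-r_i(a_j,\bar a)\big).$$

At every $a$, these payoffs average to $1/2$ over the players.

Let $u(a)\in[0,1]^n$ be a sampling estimate of $u^*(a)$, accurate to $\varepsilon$ in all coordinates with probability at least $1-4^{-n}$. It takes $\mathrm{poly}(m)$ queries to $g$, and is generated when first needed and then stored. With probability at least $1-2^{-n}$, all entries are accurate. Fix such a game $u$. Under an $(\varepsilon,t)$-stable profile, some player $j$, in some group $i$, receives at most $1/2+\varepsilon$.

Consider this deviation for $j$. In each iteration he computes, from the common signal and the history, the vector $x$ of group averages of the prescribed mixed actions. By sampling $g$, he selects an action $b$ with $\mathbb E\,r_i(b,x)\le\varepsilon$. The others randomize independently, so

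$$\mathbb E\|\bar a-x\|_1\le m/(2\sqrt s)+1/s\le\varepsilon.$$

His expected payoff in that iteration is thus at least $\frac12(1+r(x)-5\varepsilon)-\varepsilon$. By stability, the expected time average of $r(x)$ is at most $11\varepsilon$. By Markov's inequality, with probability at least $0.9$ some iteration has $r(x)\le\alpha^2/2$.

Now simulate this deviation for each of the $n$ players. Estimate $r$ at all $nt$ resulting points to within $\alpha^2/4$, with total failure probability at most $0.1$, and output the best point. This solves Rubinstein's problem with probability at least $0.8-2^{-n}\ge2/3$, using $t\log(2t)\,\mathrm{poly}(m)$ queries. Hence $t\ge2^{\Omega(m)}$. □

## 8. Discussion

### 8.1. Related work

The closest work is [8]. We take from it the solution concept and the scheme of exploring, cooperating and punishing. Treating unobserved entries by an extreme default value, and bounding the number of informative iterations, follows R-max [7]. Later papers treat symmetric games with imperfect monitoring [9], robustness to failures [2], and resource selection games [3]. Economists have studied which payoffs patient players can sustain in an unknown game [16,23]. To our knowledge, no earlier learning equilibrium for all $n$-player games has convergence time subexponential in $n$, with or without communication.

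Fast learning with many players is well understood when the algorithms need not be in equilibrium [10,15,22]. Theorems 2 and 3 show that the equilibrium requirement has a real cost. Shah and Marden [21] give a different obstruction, for welfare-maximizing algorithms that see only their own actions and payoffs.

Equilibria of *known* repeated games can be computed efficiently for two players [19], and are hard to compute for three [6]. Correlated threats [18] and cryptography [14] avoid this hardness. These algorithms compute punishments from a description of the game, so the problem solved by Claim 1 does not arise for them. Reductions in the style of [6] have been used for statistical lower bounds in [12], and Theorem 4 belongs to that line.

Our proofs use several other existing ideas. The principle that few players can be pivotal for a noisy outcome appears in [1,13]. Kearns et al. [17] use differential privacy to limit each player's influence on a mediator, assuming that each player has little effect on the payoffs of the others. We make no such assumption; the recursion in Appendix A is what handles the influential players. Lemma A.2 is a standard comparison of relative entropy with Hellinger distance, as in [5]. The set system in Theorem 3(b) is of the kind used in traitor tracing [11].

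### 8.2. The correlation device

The device knows nothing about the game and takes no part in play. Messages exchanged before play can replace it. Player $j+1$ (modulo $n$) draws $\omega_j$ and sends it privately to everyone except $j$. The string $\omega_0$ is the bitwise sum, modulo 2, of strings announced simultaneously by players 1 and 2. A single deviator cannot bias $\omega_0$, and the only other string he controls is not used in his own punishment.

### 8.3. Open problems

Theorem 1 is quasi-polynomial in $n$. We do not know whether a polynomial bound holds for fixed $k$ and $\varepsilon$, since Theorem 3 lets $k$ grow. For constant $\varepsilon$, there is also a gap between the lower bound $k^{\Omega(\log k)}$ and our upper bound, whose exponent is polynomial in $k$. As in [8], our punishments need not be subgame perfect. Extensions to credible punishments and to stochastic games remain open.

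## Appendix A. Proof of Claim 1

Fix $\delta$ and set

$$d=\lceil\log(n/\delta)\rceil,\quad \theta=\frac{\delta}{8d},\quad R=\Big\lceil\frac{2\ln K}{\theta^2}\Big\rceil,\quad \rho=\frac\theta R,\quad\gamma=\frac\theta n,$$

$$\Lambda=\ln(n(K+1)),\qquad \beta=\frac{600\,k\Lambda^2R^2}{\theta^3},\qquad \varepsilon_h=8\theta h,\qquad m_h=n2^{-h}.$$

The numbers $d,1/\theta,R,\Lambda,\beta$ are bounded by polynomials in $k\log n/\delta$. Also $1/R\le\theta$, $m_d\le\delta$, and $m_h\ge\theta$ for $h<d$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in natural units. Every call of a procedure uses fresh coins.

### A.1. The induction

A *restriction* is a vector $w\in(Z\cup\{*\})^n$. Player $i$ is *free* if $w_i=*$, and *committed* otherwise. We write $w[i\leftarrow\lambda]$ for $w$ with coordinate $i$ replaced by $\lambda$. A joint action $a$ *obeys* $w$ if $a_i\in\operatorname{supp}w_i$ for every committed $i$.

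For $h=0,\dots,d$ we construct query algorithms $\mathrm{Play}_h(w)$ and $\mathrm{Threat}_h(w,j,z)$, where $j$ is free in $w$ and $z\in Z$. Both output a joint action. They have the following structural property.

**(P)** The queries and output of $\mathrm{Play}_h(w)$ obey $w$. Those of $\mathrm{Threat}_h(w,j,z)$ obey $w[j\leftarrow z]$. If $i$ is committed in $w$ and $a$ is the output of $\mathrm{Play}_h(w)$, then $a_i$ has distribution $w_i$ and is independent of $a_{-i}$.

Fix a game $u$. With $a$ the output of $\mathrm{Play}_h(w)$ and $a'$ that of $\mathrm{Threat}_h(w,j,z)$, define

$$v_h(w,j)=\mathbb E\,u_j(a),\qquad \varphi_h(w,j,z)=-\frac1\beta\ln\mathbb E\,e^{-\beta u_j(z,a'_{-j})}.$$

Both lie in $[0,1]$. The second is a soft minimum: it measures the best punishment obtainable from $e^{O(\beta)}$ runs. The *deficit* of a free player is

$$D_h(w,j)=\max_{z\in Z}\varphi_h(w,j,z)-v_h(w,j).$$

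We prove by induction that, for every restriction $w$,

$$\sum_{j\text{ free in }w}\max\{D_h(w,j)-\varepsilon_h,\,0\}\le m_h. \tag{2}$$

$\mathrm{Play}_0(w)$ draws the actions of committed players independently from $w$, and gives free players a fixed action. $\mathrm{Threat}_0(w,j,z)$ runs $\mathrm{Play}_0(w[j\leftarrow z])$. Neither makes a query. Property (P) holds, and so does (2), because $D_0\le1$.

From now on, suppose that level $h<d$ has been constructed and satisfies (P) and (2).

### A.2. The next level

**Testing a deficit.** Let $M=\lceil32e^{2\beta}\theta^{-2}\ln(2(K+1)/\gamma)\rceil$. For $i$ free in $w$, the procedure $\mathrm{Test}(w,i)$ estimates each of the $K+1$ expectations defining $D_h(w,i)$ from $M$ runs. Evaluating a run takes at most $k$ further queries. All queries obey $w$. The procedure outputs 1 if the estimated deficit exceeds $\varepsilon_h+3\theta/2$, and 0 otherwise.

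By Hoeffding's inequality, with probability at least $1-\gamma$ all the estimates are within $\theta e^{-\beta}/8$ of their means. The arguments of the logarithms are at least $e^{-\beta}$, so the deficit is then estimated to within $\theta/4$. Thus

$$\begin{aligned}D_h(w,i)\ge\varepsilon_h+2\theta&\ \Longrightarrow\ \Pr[\mathrm{Test}(w,i)=0]\le\gamma,\\ D_h(w,i)\le\varepsilon_h+\theta&\ \Longrightarrow\ \Pr[\mathrm{Test}(w,i)=1]\le\gamma.\end{aligned} \tag{3}$$

**Chains.** A *tremble* commits each free player, independently with probability $\rho$, to a uniformly random pure action. A *chain from $(t,w)$*, where $1\le t\le R$, is a sequence $w^t=w,w^{t-1},\dots,w^1$ in which $w^{s-1}$ is obtained from $w^s$ by a tremble. Commitments thus accumulate as the index *decreases*. An *$i$-chain* is defined in the same way, except that the free player $i$ never trembles. Independence gives the following fact.

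**(F)** In a chain, a player $i$ who is free in $w$ is free in $w^s$ with probability at least $1-R\rho=1-\theta\ge1/2$. Conditional on this event, $w^s$ has the same distribution as in an $i$-chain.

**Choosing commitments.** We define two procedures by recursion on $t=1,\dots,R$.

$\mathrm{Round}_t(w)$ outputs the restriction obtained from $w$ by replacing the coordinate of each free player $i$ with the output of an independent call of $\mathrm{Label}_t(w,i)$.

$\mathrm{Label}_t(w,i)$ has four steps.

1. Draw an $i$-chain from $(t,w)$.
2. For each $s=1,\dots,t-1$, let $\xi^s=\mathrm{Round}_s(w^s)$ and $c_s=\mathrm{Test}(\xi^s[i\leftarrow*],i)$. For each $z\in Z$, query the output $a$ of $\mathrm{Play}_h(\xi^s[i\leftarrow z])$ and put $g_s(z)=u_i(a)$.
3. If no $c_s$ equals 1, put $\lambda=*$. Otherwise let $\tau$ be the first index with $c_\tau=1$, and draw $\lambda\in Z$ with probability proportional to $\exp\big(\theta\sum_{\tau<s<t}g_s(\lambda)\big)$.
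4. Output $*$ with probability $\theta$, and $\lambda$ otherwise.

Each player's label is therefore computed from his own independently generated past. The queries made for index $s$ in step 2 obey $w^s$, because $i$ is free in $w^s$.

For a free player $j\ne i$ and $b\in A$, let $\mathrm{Label}^{j,b}_t(w,i)$ be the same procedure, except that the first tremble is made to commit $j$ to $b$. All its queries obey $w[j\leftarrow b]$. For $t=1$ there are no trembles or queries, and the two procedures coincide.

**$\mathrm{Play}_{h+1}(w)$.** Draw $t$ uniformly from $\{1,\dots,R\}$, and draw a chain from $(R,w)$. Let $\xi=\mathrm{Round}_t(w^t)$, and output $\mathrm{Play}_h(\xi)$.

**$\mathrm{Threat}_{h+1}(w,j,z)$.** Let $b$ be the first action in $\operatorname{supp}z$. Draw $t$ uniformly, and draw a $j$-chain from $(R,w)$. Form $\xi$ from $w^t$ by independently replacing the coordinate of every free $i\ne j$ as follows. With probability $1/n$ use a uniform element of $Z\cup\{*\}$, and otherwise use $\mathrm{Label}^{j,b}_t(w^t,i)$. With probability $1/2$ each, output $\mathrm{Threat}_h(\xi,j,z)$ or $\mathrm{Play}_h(\xi[j\leftarrow z])$.

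Commitments in $w$ are never changed. Together with the observations above about queries, this gives (P) at level $h+1$.

### A.3. Comparing play with threats

Fix $w$, a free player $j$ and $z\in Z$. For a restriction $\xi$ put

$$f(\xi)=\min\{\varphi_h(\xi[j\leftarrow*],j,z),\ v_h(\xi[j\leftarrow z],j)\}.$$

This does not depend on $\xi_j$. The *reference experiment* draws a $j$-chain from $(R,w)$ and performs step 2 of Label, with $i=j$, for all $s=1,\dots,R$. In this experiment define

$$F=\frac1R\sum_{t=1}^R\mathbb E f(\xi^t).$$

**Lemma A.1.** $v_{h+1}(w,j)\ge F-\varepsilon_h-7\theta$.

**Proof.** In the reference experiment, let $\lambda_t$ be obtained by applying step 3 to the data with indices below $t$. Let $\lambda'_t$ be the result of then applying step 4. Write $V_t(\lambda)=v_h(\xi^t[j\leftarrow\lambda],j)$.

Given $w^t$, the sequence $w^t,\dots,w^1$ is a $j$-chain from $(t,w^t)$. So, given $w^t$, the label $\lambda'_t$ has the distribution of $\mathrm{Label}_t(w^t,j)$ and is independent of $\xi^t$. Hence $\xi^t[j\leftarrow\lambda'_t]$ has the distribution of $\mathrm{Round}_t(w^t)$. By (F), and then by step 4,

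$$v_{h+1}(w,j)\ge\frac1R\sum_t\mathbb EV_t(\lambda'_t)-\theta\ge\frac1R\sum_t\mathbb EV_t(\lambda_t)-2\theta. \tag{4}$$

Let $\tau$ be the first index with $c_\tau=1$, or $R+1$ if there is none. We split $\sum_t\mathbb E[f(\xi^t)-V_t(\lambda_t)]$ into three parts.

If $t<\tau$, then $\lambda_t=*$ and $c_t=0$. Moreover, $f(\xi^t)-V_t(*)\le D_h(\xi^t[j\leftarrow*],j)\le1$. By (3), these indices contribute at most $R(\varepsilon_h+2\theta+\gamma)$.

The index $t=\tau$ contributes at most 1.

For $t>\tau$, let $p_t$ be the distribution used in step 3. The exponential weights bound [10, Theorem 2.2] states that, with $K$ options, rate $\theta$ and gains in $[0,1]$, the regret on every sequence of at most $R$ steps is at most $(\ln K)/\theta+\theta R/8$. Hence

$$\sum_{t>\tau}\big(g_t(z)-\langle p_t,g_t\rangle\big)\le\theta R .$$

Condition on the chain, the data below $t$, and $\xi^t$. This determines the event $\{t>\tau\}$ and, on that event, the distribution $p_t$ of $\lambda_t$. Each $g_t(z')$ has conditional mean $V_t(z')$. Since $f(\xi^t)\le V_t(z)$, the indices $t>\tau$ contribute at most $\theta R$.

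The total is at most $R(\varepsilon_h+5\theta)$, and (4) completes the proof. □

The punishers use approximations of the true label distributions. The next lemma lets us bound the cost of doing so.

**Lemma A.2.** *Let $x,x'$ be distributions on $Z\cup\{*\}$. Let $\tilde x$ be the mixture of $x'$, with weight $1-1/n$, and the uniform distribution, with weight $1/n$. Then*

$$\mathrm{KL}(x\|\tilde x)\le36\Lambda\big(\mathrm{KL}(x'\|x)+1/n\big).$$

**Proof.** For $0\le r\le e^\Lambda$ we have

$$r\ln r-r+1\le9\Lambda(\sqrt r-1)^2 .$$

Indeed, for $r\le4$ the left side is at most $(r-1)^2\le9(\sqrt r-1)^2$, and $\Lambda\ge1$. For $r\ge4$ it is at most $\Lambda r\le4\Lambda(\sqrt r-1)^2$.

Apply this with $r=x(\lambda)/\tilde x(\lambda)\le e^\Lambda$, multiply by $\tilde x(\lambda)$ and sum over $\lambda$. We obtain

$$\mathrm{KL}(x\|\tilde x)\le9\Lambda\|\sqrt x-\sqrt{\tilde x}\|_2^2\le18\Lambda\big(\|\sqrt x-\sqrt{x'}\|_2^2+\|\sqrt{x'}-\sqrt{\tilde x}\|_2^2\big).$$

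The first squared norm is at most $\mathrm{KL}(x'\|x)$, by the usual bound on Hellinger distance. The second is at most $\|x'-\tilde x\|_1\le2/n$. □

For given $t$ and a restriction $w'$, let $x_i$ and $x_i^{j,b}$ be the output distributions of $\mathrm{Label}_t(w',i)$ and $\mathrm{Label}^{j,b}_t(w',i)$. Define the *influence* of a free player $j$ by

$$\kappa_j(t,w')=\sum_{i\ne j,\ i\text{ free}}\ \sum_{b\in A}\mathrm{KL}(x_i^{j,b}\|x_i).$$

Let $\bar\kappa_j=\frac1R\sum_t\mathbb E\,\kappa_j(t,w^t)$, with the expectation taken over a $j$-chain from $(R,w)$. This number does not depend on $z$.

**Lemma A.3.** $\varphi_{h+1}(w,j,z)\le F+\theta+36\Lambda\bar\kappa_j/\beta$.

**Proof.** Let $a$ be the output of $\mathrm{Threat}_{h+1}(w,j,z)$, and condition on the restriction $\xi$ that it forms. In the first branch, the mean of $e^{-\beta u_j(z,a_{-j})}$ is $e^{-\beta\varphi_h(\xi,j,z)}$. In the second it is at least $e^{-\beta v_h(\xi[j\leftarrow z],j)}$, by (P) and Jensen's inequality. Its conditional mean is therefore at least $\frac12e^{-\beta f(\xi)}$.

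Now condition only on $t$ and $w^t$. Let $\pi$ be the distribution of $\xi_{-j}$ under $\mathrm{Round}_t(w^t)$, and let $\tilde\pi$ be its distribution in the threat. Both are product distributions. Lemma A.2 gives

$$\mathrm{KL}(\pi\|\tilde\pi)\le36\Lambda(\kappa_j(t,w^t)+1).$$

By a change of measure and Jensen's inequality,

$$\mathbb E_{\tilde\pi}e^{-\beta f}\ge\mathbb E_\pi\Big[\frac{\tilde\pi}{\pi}e^{-\beta f}\Big]\ge\exp\big(-\beta\,\mathbb E_\pi f-\mathrm{KL}(\pi\|\tilde\pi)\big).$$

Average over $t$ and $w^t$ and use Jensen's inequality once more. This yields

$$\varphi_{h+1}(w,j,z)\le F+\frac{\ln2+36\Lambda(\bar\kappa_j+1)}\beta .$$

Finally, $\ln2+36\Lambda\le\beta\theta$. □

### A.4. Total influence

The following lemma is where the induction hypothesis (2) is used.

**Lemma A.4.** *For every $t\le R$ and every restriction $w'$,*

$$\sum_{j\text{ free in }w'}\kappa_j(t,w')\le4k\Lambda R^2m_h/\theta^3 .$$

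**Proof.** For $t=1$ the sum is zero, so let $t>1$. All sums over players range over those free in $w'$. Let $p_i=1-x_i(*)$. We first show that few labels are commitments.

Fix $s<t$. Call $i$ *deficient* in $\xi$ if $D_h(\xi[i\leftarrow*],i)>\varepsilon_h+\theta$. This depends only on $\xi_{-i}$. Let $\eta_{i,s}$ be the probability that $i$ is deficient in the restriction $\xi^s$ generated by $\mathrm{Label}_t(w',i)$.

Draw an ordinary chain from $(t,w')$ and let $\xi=\mathrm{Round}_s(w^s)$. If $i$ is free in $w^s$, then, given $w^s$, his label is independent of $\xi_{-i}$ and equals $*$ with probability at least $\theta$. By (F),

$$\Pr[i\text{ is free and deficient in }\xi]\ge\theta\,\eta_{i,s}/2 .$$

By (2), every restriction has at most $m_h/\theta$ free deficient players. Hence $\sum_i\eta_{i,s}\le2m_h/\theta^2$.

A label differs from $*$ only if some test returned 1. Using (3) and $n\gamma=\theta\le m_h$, we get

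$$\sum_ip_i\le R\big(n\gamma+2m_h/\theta^2\big)\le3Rm_h/\theta^2 .$$

Next, $H(x_i)\le p_i\ln(e/p_i)+p_i\ln K$. Since $p\ln(e/p)\le1/n+p\ln n$, this is at most $1/n+\Lambda p_i$. Therefore

$$\sum_iH(x_i)\le1+3\Lambda Rm_h/\theta^2\le4\Lambda Rm_h/\theta^2. \tag{5}$$

Finally, fix $i$ and let $Y$ be the output of $\mathrm{Label}_t(w',i)$. In this call, the variables $w_j^{t-1}$ for $j\ne i$ are independent. The chain rule for mutual information thus gives $\sum_{j\ne i}I(w_j^{t-1};Y)\le H(Y)$. The event $w_j^{t-1}=b$ has probability $\rho/k$, and conditional on it $Y$ has distribution $x_i^{j,b}$. Consequently

$$\frac\rho k\sum_{j\ne i}\sum_{b}\mathrm{KL}(x_i^{j,b}\|x_i)\le\sum_{j\ne i}I(w_j^{t-1};Y)\le H(x_i).$$

Sum over $i$, and apply (5) with $\rho=\theta/R$. □

We can now close the induction. Lemmas A.1 and A.3 hold for every $z$, so

$$D_{h+1}(w,j)\le\varepsilon_{h+1}+36\Lambda\bar\kappa_j/\beta .$$

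By (F), the mean of $\kappa_j(t,w^t)$ in a $j$-chain is at most twice its mean in an ordinary chain, where we count it as zero when $j$ is committed. Lemma A.4 then gives $\sum_j\bar\kappa_j\le8k\Lambda R^2m_h/\theta^3$. Hence

$$\sum_j\max\{D_{h+1}(w,j)-\varepsilon_{h+1},0\}\le\frac{288\,k\Lambda^2R^2}{\beta\theta^3}\,m_h\le\frac{m_h}2=m_{h+1}.$$

This proves (2) at level $h+1$.

### A.5. Completing the proof

**Number of queries.** Let $q_h$ be the largest number of queries made by $\mathrm{Play}_h$ or $\mathrm{Threat}_h$. Apart from its call of Round, one index of step 2 costs at most $c=2(K+1)M(q_h+k)$ queries.

Let $r_t$ be the largest cost of up to $n$ calls of either version of Label with index at most $t$. Then $r_1=0$ and $r_t\le nR(r_{t-1}+c)$, so $r_R+c\le(nR+1)^Rc$. Since $q_{h+1}\le r_R+q_h$,

$$q_{h+1}+k\le2(K+1)M(nR+1)^R\,(q_h+k).$$

We have $q_0=0$. Both $d$ and the logarithm of the multiplier are bounded by polynomials in $k\log n/\delta$. Thus $q_d$ is moderate.

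**The algorithms of Claim 1.** Let $w^*$ leave all players free, and put $v_j=v_d(w^*,j)$. By (2), $D_d(w^*,j)\le\varepsilon_d+m_d\le2\delta$ for *every* $j$.

Let $p$ be the probability that the output $a$ of $\mathrm{Threat}_d(w^*,j,z)$ satisfies $u_j(z,a_{-j})\le v_j+3\delta$. Since $\varphi_d(w^*,j,z)\le v_j+2\delta$,

$$p+e^{-\beta(v_j+3\delta)}\ge e^{-\beta(v_j+2\delta)}.$$

As $\beta\delta\ge1$ and $v_j+2\delta\le3$, it follows that $p\ge e^{-3\beta}/2$.

Search$(j,z)$ runs this threat $\lceil2e^{3\beta}\ln(2nK/\delta)\rceil$ times. For each output $a$, it queries $(b,a_{-j})$ for all $b\in\operatorname{supp}z$. It returns the $a_{-j}$ with the least value of $u_j(z,a_{-j})$. By (P), it has property 2 of the claim. With probability at least $1-\delta/2$, all $nK$ searches satisfy $u_j(z,y(j,z))\le v_j+3\delta$.

Path lists the outputs of $\lceil\delta^{-2}\ln(2n/\delta)\rceil$ runs of $\mathrm{Play}_d(w^*)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $\bar v_j\ge v_j-\delta$ for all $j$.

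These two events together imply (1). The length of the list and all the query counts are moderate, which proves Claim 1. □
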